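# Contextual Bandits with an Information Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits in which the mutual information between the context and the chosen arm may not exceed $R$ in any round. This constraint models a rate-limited link, or an agent with limited attention. The regret against the unconstrained optimum is known to be linear once $R$ falls below the entropy of the best arm. We determine how fast the best policy within the budget can be learned. With $S$ contexts, $K$ arms and horizon $T$, our algorithm has regret $O(\sqrt{KT}+\sqrt{RSKT})$, even against adversarial losses. If the losses are stochastic and the budget is binding, the same algorithm has regret at most $9\sqrt{KT}$ plus a term independent of $T$, so the number of contexts leaves the leading term. For $\beta$-Hölder losses in dimension $d$, the regret under a binding budget is $\tilde O(\sqrt T+T^{d/(2\beta+d)})$. We prove lower bounds that match these rates up to logarithmic factors.

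## 1 INTRODUCTION AND RELATED WORK

In a bandit problem, an agent repeatedly picks one of $K$ arms and sees only the loss of that arm. Over $T$ rounds, the worst-case cost of not knowing the losses is of order $\sqrt{KT}$ (Auer et al., 2002; Audibert and Bubeck, 2009). In a contextual bandit, the losses also depend on a variable revealed before each decision, and learning is much more expensive. The minimax regret is of order $\sqrt{SKT}$ with $S$ contexts. It is of order $T^{(\beta+d)/(2\beta+d)}$ when the losses are $\beta$-Hölder functions of a context in $[0,1]^d$ (Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013).

These rates assume that the arm can depend on the context in any way. In several applications this dependence is itself a scarce resource, measured by the mutual information between context and arm. This is the central quantity in rational inattention (Sims, 2003; Matějka and McKay, 2015) and in policy compression (Lai and Gershman, 2021), and it is used as a regularizer in reinforcement learning (Grau-Moya et al., 2019). When the losses are known, finding the best policy is a rate-distortion problem (Berger, 1971; Blahut, 1972).

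Pase et al. (2022a,b) introduced the bandit version. A server sees the contexts of many agents and sends them their arms over a link of rate $R$, which restricts it to policies of mutual information at most $R$. They showed that the entropy of the optimal arm is the threshold between sublinear and linear regret, and they bounded the regret when the learner's policy can be sent without distortion. For lower rates they proposed to compress the policy of Thompson sampling, and evaluated this numerically. To our knowledge, the optimal rate of convergence to the best policy within the budget has remained open. General tools, such as mirror descent on occupation measures (Zimin and Neu, 2013), give $O(\sqrt{SKT\log K})$ whatever the budget.

More is known when the policy is regularized towards a fixed reference. Strong convexity then gives fast rates for nonparametric contextual bandits (Fontaine et al., 2019), Markov decision processes (Tiapkin et al., 2023) and multi-armed bandits (Ji et al., 2026). These results do not cover mutual information. Its reference is the policy's own marginal, so it vanishes on the whole simplex of context-free policies and is not strongly convex. Other work measures a different information, either between the environment and a target action (Arumugam and Van Roy, 2021) or between an expert and the arm it recommends (Eldowa et al., 2024).

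Our main contribution is an algorithm that respects the budget in every round and whose regret splits into two terms. The first is the $\sqrt{KT}$ cost of a bandit without contexts. The second is the cost of the contexts. It is always $O(\sqrt{RSKT})$, and it is $\tilde O(SK/\lambda^\star)$ if one more unit of information is worth $\lambda^\star>0$. The algorithm does not know $\lambda^\star$, and $\lambda^\star$ is positive everywhere below the threshold of Pase et al. Both terms are necessary, up to logarithmic factors.

Section 2 defines the problem and Section 3 presents the algorithm. Sections 4 and 5 give its rates for finite and continuous contexts, and Section 6 gives the lower bounds. All proofs are in the appendices.

## 2 PROBLEM SETTING AND DEFINITIONS

### 2.1 Problem Description

There are $K\ge2$ arms, and the context $X\in\mathcal X$ has a known law $w$. A policy $\pi$ maps each context $x$ to a distribution $\pi(x)=(\pi_a(x))_{a\le K}$. Its *marginal* is $q_a=\mathbb E\,\pi_a(X)$. Its *posteriors* are the densities $\rho_a=\pi_a/q_a$ with respect to $w$, with $\rho_a=1$ if $q_a=0$. They satisfy $\sum_aq_a\rho_a=1$. The *information* of $\pi$, in nats, is
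$$I(\pi)=\mathbb E\,\mathrm{KL}(\pi(X)\,\|\,q)=\min_{q'}\mathbb E\,\mathrm{KL}(\pi(X)\,\|\,q')=\sum_aq_a\,\mathbb E[\rho_a(X)\log\rho_a(X)].$$
It is a convex function of $\pi$ with values in $[0,\log K]$. Given a budget $R>0$, a policy is *feasible* if $I(\pi)\le R$.

In round $t$ the agent uses the past to choose a feasible policy $\pi_t$. A context $X_t\sim w$ is drawn independently of the past, and the arm $A_t\sim\pi_t(X_t)$ is played. The agent observes $X_t$, $A_t$ and a loss $Y_t\in[0,1]$ with conditional mean $\mu_t(X_t,A_t)$. The functions $\mu_t$ are unknown and fixed in advance. We write $L_t(\pi)=\mathbb E\sum_a\pi_a(X)\mu_t(X,a)$.

**Definition 1.** The regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^TL_t(\pi_t)-\min_{I(\pi)\le R}\sum_{t=1}^TL_t(\pi).$$

The minimum is attained, because the feasible policies form a bounded closed convex subset of $L^2(w)^K$.

We count one observation per round. If many agents play $\pi_t$ in parallel, as in Pase et al. (2022b), then using the observation of any one of them gives our upper bounds for each agent.

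### 2.2 The Price of Information

An instance is *stochastic* if $\mu_t=\mu$ for all $t$. We then write $L$ for $L_t$, and we define
$$D(r)=\min\{L(\pi):I(\pi)\le r\},\qquad g(\pi)=L(\pi)-D(R).$$
The distortion-rate function $D$ is convex and nonincreasing, and $\mathrm{Reg}(T)=\mathbb E\sum_tg(\pi_t)$. We denote by $\pi^\star$ an optimal feasible policy and by $q^\star$ its marginal.

**Definition 2.** The price of information $\lambda^\star\ge0$ is minus the left derivative of $D$ at $R$. The budget is *binding* if $\lambda^\star>0$.

Convexity gives $D(r)\ge D(R)+\lambda^\star(R-r)$ for every $r\ge0$. Hence every policy satisfies
$$g(\pi)\ge\lambda^\star\,(R-I(\pi)).\tag{1}$$
Taking $r=\log K$ shows that the budget is binding whenever $D(R)>D(\log K)$. If the best arm is almost surely unique, this holds exactly when $R$ is smaller than the entropy of that arm.

The regret against the unconstrained optimum equals $T\,(D(R)-D(\log K))+\mathrm{Reg}(T)$. In the linear regime of Pase et al., our results therefore give the optimal slope and the order of the next term.

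## 3 ALGORITHM

### 3.1 Idea of the Algorithm

Suppose that there are $S$ contexts, each with probability $w_x>0$. We identify a policy with the table $P(x,a)=w_x\pi_a(x)$, and we call $\mathcal P$ the set of these tables. At a table $P$ with positive entries, the Bregman divergence of $I$ is
$$\mathrm{Br}_I(P',P)=\mathrm{KL}(P'\|P)-\mathrm{KL}(q'\|q)=\sum_aq'_a\,\mathrm{KL}(\rho'_a\|\rho_a).$$
Thus $I$ is curved in every direction that changes the posteriors. It can be flat only in the directions that change the marginal alone, and there are fewer than $K$ of these. We handle them with the Tsallis entropy of the marginal (Audibert and Bubeck, 2009):
$$\varphi(q)=-2\sum_a\sqrt{q_a},\qquad \mathrm{Br}_\varphi(q',q)=\sum_a\frac{(\sqrt{q'_a}-\sqrt{q_a})^2}{\sqrt{q_a}}.$$

Let $\hat y_t(x,a)=Y_t\mathbf 1\{X_t=x,A_t=a\}/P_t(x,a)$ be the importance-weighted loss. For $\Lambda>0$ we set
$$P_t(\Lambda)=\arg\min_{P\in\mathcal P}\Big\{\sum_{i<t}\langle\hat y_i,P\rangle+\Lambda I(P)+\sqrt t\,\varphi(q)\Big\}.\tag{2}$$

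> **Algorithm 1.** Input: $w$, $K$, $R$. Set $M=SK/2$ and $\Lambda_0=0$. For $t=1,2,\dots$
>
> 1. Let $\Lambda_t$ be the solution $\Lambda>\Lambda_{t-1}$ of
> $$(\Lambda-\Lambda_{t-1})\,\big(R-I(P_t(\Lambda))\big)=M/\Lambda.\tag{3}$$
> 2. Play the policy $\pi_t$ with table $P_t=P_t(\Lambda_t)$.
> 3. Observe $(X_t,A_t,Y_t)$ and form $\hat y_t$.

Equation (3) matches the cost of adding regularization with its benefit, following Bartlett et al. (2007) and Ito et al. (2024). Here the cost is proportional to the unused budget
$$h_t=R-I(\pi_t),$$
and the same equation also enforces the constraint.

**Lemma 1.** *For each $\Lambda>0$, the minimizer in (2) is unique and has positive entries. Equation (3) has a unique solution, and $0<h_t\le R$. In particular, every $\pi_t$ is feasible.*

Each round requires a bisection in $\Lambda$, whose steps are convex programs in $SK$ variables.

### 3.2 Stability and Regret Decomposition

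The key step shows that the information term absorbs all the instability of an update, except the part due to the marginal. Conditional entropies have been used in a related way for bandits with nested arms (Martin et al., 2022).

**Lemma 2.** *Let $P,P'\in\mathcal P$, where $P$ has positive entries. For all $y\in[0,1]$, $\Lambda>0$ and $(x,a)$,*
$$y\Big(1-\frac{P'(x,a)}{P(x,a)}\Big)-\Lambda\,\mathrm{Br}_I(P',P)\le\frac1{2\Lambda P(x,a)}+\Big(1-\frac{q'_a}{q_a}\Big)_+.$$

The last term is the one met in a $K$-armed bandit, and it does not involve the context. This leads to the following decomposition.

**Proposition 1.** *For every feasible policy $\pi$, Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^T\big(L_t(\pi_t)-L_t(\pi)\big)\le4\sqrt{KT}+2\,\mathbb E\sum_{t=1}^T\frac M{\Lambda_t}.$$

## 4 CONVERGENCE RATES FOR FINITELY MANY CONTEXTS

The proofs for Sections 3 and 4 are in Appendices A and B.

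### 4.1 Slow Rates

Since $h_t\le R$, the weight $\Lambda_t$ grows at least like $\sqrt t$. This gives a bound without any assumption on the losses.

**Theorem 1 (Slow rates).** *For every sequence $(\mu_t)$ and every $T$, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le4\sqrt{KT}+3\sqrt{RSKT}.$$

The effective number of contexts is thus $1+RS$. If $R\le1/S$, the regret has the same order as in a bandit without contexts.

### 4.2 Fast Rates

When the budget is binding, (1) shows that a policy with small regret uses nearly all of it. Then $h_t$ is small and $\Lambda_t$ grows faster. The next lemma quantifies this.

**Lemma 3.** *On every trajectory of Algorithm 1 and for every $\lambda>0$,*
$$\sum_{t=1}^T\frac M{\Lambda_t}\le\frac\lambda4\sum_{t=1}^Th_t+\frac{6M}\lambda\log\Big(1+\lambda\sqrt{RT/M}\Big).$$

With $\lambda=\lambda^\star$, the first term is at most a fraction of the regret. A self-bounding argument, as in Zimmert and Seldin (2021), then gives our main result.

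**Theorem 2 (Fast rates).** *On a stochastic instance with $\lambda^\star>0$, Algorithm 1 satisfies, for every $T$,*
$$\mathrm{Reg}(T)\le9\sqrt{KT}+\frac{12\,SK}{\lambda^\star}\log\big(1+17\sqrt{RS}\big).$$

The theorem needs no gap between arms, no uniqueness of $\pi^\star$ and no lower bound on the entries of $\pi^\star$. Curved feasible sets are known to give fast rates under full information (Huang et al., 2017). Here the set is curved only in some directions, and the feedback is partial.

In rational inattention, information is usually charged at a known price instead of being capped. The same analysis covers this case, even for adversarial losses.

**Proposition 2.** *Let $\lambda>0$, and play $P_t=P_t(\lambda t)$ with no budget. For every policy $\pi$,*
$$\mathbb E\sum_{t=1}^T\big(L_t(\pi_t)+\lambda I(\pi_t)\big)-\sum_{t=1}^T\big(L_t(\pi)+\lambda I(\pi)\big)\le4\sqrt{KT}+\frac{SK}{2\lambda}\log(eT).$$

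## 5 CONVERGENCE RATES FOR CONTINUOUS CONTEXTS

We now consider stochastic instances on $\mathcal X=[0,1]^d$, with an arbitrary known law $w$. The proofs are in Appendix C.

**Assumption 1.** There are $\beta\in(0,1]$ and $L_\beta>0$ such that $|\mu(x,a)-\mu(x',a)|\le L_\beta\|x-x'\|_2^\beta$ for all $x,x',a$.

### 5.1 Estimation and Approximation Errors

We cut $\mathcal X$ into $B^d$ cubes of side $1/B$, as in Rigollet and Zeevi (2010), and discard those of probability zero. We then run Algorithm 1 with the bin of $X_t$ as the context. A policy that is constant on bins has the same loss and information in the original and binned problems, so every $\pi_t$ remains feasible.

Let $\bar\pi$ be the average of $\pi^\star$ on each bin. Then
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(L(\pi_t)-L(\bar\pi)\big)+T\,g(\bar\pi).\tag{4}$$
Proposition 1 bounds the first term, which is the estimation error. Fontaine et al. (2019) showed that a strongly convex regularizer makes the approximation error quadratic in the variation of the losses over a bin. A binding budget has the same effect.

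**Proposition 3.** *Under Assumption 1, let $\varepsilon=L_\beta(\sqrt d/B)^\beta$. The policy $\bar\pi$ is feasible, its marginal is $q^\star$, and*
$$g(\bar\pi)\le\min\big\{\varepsilon\sqrt{2R},\ 2\varepsilon^2/\lambda^\star\big\}.$$

Here and below, $1/0=+\infty$. One choice of $B$ serves both regimes.

**Theorem 3.** *Under Assumption 1, let $T\ge K$, $B=\lceil(T/K)^{1/(2\beta+d)}\rceil$ and $\varepsilon_T=(K/T)^{\beta/(2\beta+d)}$. There is a constant $C$, depending only on $d$ and $L_\beta$, such that*
$$\mathrm{Reg}(T)\le9\sqrt{KT}+C\min\Big\{\sqrt R\;T\varepsilon_T,\ \frac{T\varepsilon_T^2}{\lambda^\star}\log(2+RT)\Big\}.$$

If the budget is binding and $\beta>d/2$, the nonparametric problem therefore has the parametric regret $O(\sqrt T)$.

### 5.2 Margin Condition

The remaining $\sqrt{KT}$ term comes from near ties between different marginals. We now show that it disappears when there are none. This subsection applies to both finite and continuous contexts. We start from the optimality conditions of rate-distortion theory (Blahut, 1972; Caplin et al., 2019), written as an identity.

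**Lemma 4.** *Suppose that $\lambda^\star>0$. Define*
$$Z(x)=\sum_aq^\star_ae^{-\mu(x,a)/\lambda^\star},\qquad\Delta_a=-\lambda^\star\log\mathbb E\Big[\frac{e^{-\mu(X,a)/\lambda^\star}}{Z(X)}\Big],$$
*and let $\rho^\star_a$ be the density proportional to $e^{-\mu(\cdot,a)/\lambda^\star}/Z$. Then $\Delta_a\ge0$. If $q^\star_a>0$, then $\Delta_a=0$ and $\rho^\star_a$ is the posterior of $\pi^\star$. Moreover, every policy satisfies*
$$g(\pi)=\lambda^\star(R-I(\pi))+\sum_aq_a\Delta_a+\lambda^\star\sum_aq_a\,\mathrm{KL}(\rho_a\|\rho^\star_a).$$

**Assumption 2 (Margin condition).** The budget is binding, and some optimal policy, with support $\mathcal C=\{a:q^\star_a>0\}$, has two properties: $\Delta_a>0$ for every $a\notin\mathcal C$, and the densities $(\rho^\star_a)_{a\in\mathcal C}$ are linearly independent.

With two arms, this holds as soon as the budget is binding. Indeed, (1) gives $I(\pi^\star)=R>0$, so both arms are used and their posteriors differ.

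**Theorem 4.** *Under Assumption 2, Algorithm 1 has regret $O(\log T)$ on a finite context space. Under Assumptions 1 and 2, the algorithm of Theorem 3 has regret $O(T^{d/(2\beta+d)}\log T)$. The constants depend on the instance.*

Table 1 collects the rates. Within each column, the algorithm and its tuning are the same in all three rows.

**Table 1: Regret bounds, with logarithmic factors omitted in the second row**

| Instance | $S$ contexts | Hölder losses |
|---|---|---|
| Any budget | $\sqrt{KT}+\sqrt{RSKT}$ | $\sqrt{KT}+\sqrt R\,T\varepsilon_T$ |
| Binding budget | $\sqrt{KT}+SK/\lambda^\star$ | $\sqrt{KT}+T\varepsilon_T^2/\lambda^\star$ |
| Margin condition | $\log T$ | $T^{d/(2\beta+d)}\log T$ |

## 6 LOWER BOUNDS

Our lower bounds use stochastic instances with uniform contexts and Bernoulli losses. They hold for every algorithm that plays feasible policies, even if it is told that $\lambda^\star\ge\lambda$. The case $\lambda=0$ is the unrestricted minimax problem. Let
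$$\ell=\log\frac K{\min(R,1)},\qquad\tilde K=\max(1,K/\ell).$$

**Theorem 5.** *There is a universal constant $c>0$ with the following property. Let $S\ge4$, $K\ge3$ and $T\ge SK\ell/R$. Suppose either that $\lambda=0$ and $R\le\log K$, or that $0<\lambda\le c/\ell$ and $R\le c$. Then for every algorithm there is an instance with $S$ contexts and $\lambda^\star\ge\lambda$ on which*
$$\mathrm{Reg}(T)\ge c\Big(\sqrt{KT}+\min\Big\{\sqrt{RS\tilde KT},\ \frac{S\tilde K}\lambda\Big\}\Big).$$

In this range, Theorem 1 is optimal up to a factor $O(\sqrt\ell)$, and up to a constant when $K$ is fixed. Theorem 2 is optimal up to a factor $O(\ell\log(2+RS))$ whenever it improves on Theorem 1. Neither factor depends on $T$.

**Theorem 6.** *There is a constant $c>0$, depending only on $d$, with the following property. Let $K\ge2$, $R\le c$, $0\le\lambda\le c$ and $T\ge K/R$. Then for every algorithm there is an instance satisfying Assumption 1 with $L_\beta=1$, and with $\lambda^\star\ge\lambda$, on which*
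$$\mathrm{Reg}(T)\ge c\Big(\mathbf 1\{K\ge3\}\sqrt{KT}+\min\Big\{\sqrt R\;T^{\frac{\beta+d}{2\beta+d}},\ \frac1\lambda T^{\frac d{2\beta+d}}\Big\}\Big).$$

For fixed $K\ge3$, this matches Theorem 3 in $T$, $R$ and $\lambda$, except for the logarithm in the last term. Both theorems are proved in Appendix D.

## 7 CONCLUSION

We have determined, up to logarithmic factors, the minimax regret of contextual bandits under an information budget. A binding budget leaves only the marginal law of the arms to be learned at the slow rate, and one algorithm exploits this without knowing whether the budget binds. We have not settled the exact logarithmic factors, the rate for horizons below $SK\ell/R$, or the dependence on $K$ for Hölder losses. The cases of an unknown context law and of pooled observations from many agents also remain open.

## A PROOFS OF SLOW RATES

**Proof of Lemma 1.** Let $F$ be the objective in (2), and let $P$ be a minimizer. Put $U(x,a)=w_x/K$ and $P^\epsilon=(1-\epsilon)P+\epsilon U$.

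Suppose that some $q_a$ is zero. From $P$ to $P^\epsilon$, the linear term changes by $O(\epsilon)$, the information does not increase, and $\varphi$ decreases by at least $2\sqrt{\epsilon/K}-O(\epsilon)$. This contradicts minimality, so $q$ is positive. Now write
$$I(P)=\sum_{x,a}P(x,a)\log P(x,a)-\sum_aq_a\log q_a-\sum_xw_x\log w_x.$$
If an entry of $P$ were zero, then $\epsilon\mapsto F(P^\epsilon)$ would have slope $-\infty$ at $0$. So $P$ lies in the relative interior of $\mathcal P$, and first-order optimality gives
$$F(P')-F(P)=\Lambda\,\mathrm{Br}_I(P',P)+\sqrt t\,\mathrm{Br}_\varphi(q',q)\quad\text{for all }P'\in\mathcal P.\tag{5}$$
The right side vanishes only if $P'=P$, which proves uniqueness.

Uniqueness and compactness make $P_t(\Lambda)$ continuous in $\Lambda$. Adding the optimality inequalities for two values of $\Lambda$ shows that $I(P_t(\Lambda))$ is nonincreasing. Comparing with $U$ shows that it tends to $0$ as $\Lambda\to\infty$.

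The function $\Lambda\mapsto\Lambda(\Lambda-\Lambda_{t-1})(R-I(P_t(\Lambda)))$ is therefore continuous on $(\Lambda_{t-1},\infty)$. It tends to $0$ at the left end and to $+\infty$ at the right end, and it is strictly increasing where it is positive. So it takes the value $M$ exactly once, and at that point $h_t>0$. ∎

**Proof of Lemma 2.** Write $p=P(x,a)$, $u=q'_a/q_a$ and $v=\rho'_a(x)/\rho_a(x)$, so that $P'(x,a)=uvp$. The function $k(v)=v\log v-v+1$ satisfies $k(v)\ge(1-v)_+^2/2$ on $[0,\infty)$. Keeping only the term of arm $a$ and context $x$, we get
$$\mathrm{Br}_I(P',P)\ge q'_a\,w_x\rho_a(x)\,k(v)\ge\frac{up}2(1-v)_+^2.$$
The left side of the lemma is thus at most
$$y(1-u)+u\Big[y(1-v)-\frac{\Lambda p}2(1-v)_+^2\Big].$$
The bracket is at most $z=\min\{y,1/(2\Lambda p)\}$. Finally,
$$y(1-u)+uz=z+(y-z)(1-u)\le z+(1-u)_+,$$
because $0\le y-z\le1$. ∎

**Proof of Proposition 1.** We first consider any positive nondecreasing weights $\Lambda_t$ that are determined by the past. Let $G_0=0$ and
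$$G_t(P)=\sum_{i\le t}\langle\hat y_i,P\rangle+\Lambda_tI(P)+\sqrt t\,\varphi(q),\qquad\zeta_t=G_t(P_t)-\min_{\mathcal P}G_t.$$
Write $q_t$ for the marginal of $P_t$, and put $\gamma_t=\sqrt t-\sqrt{t-1}$. Since $G_{t-1}(P_t)\ge\min G_{t-1}$,
$$\min G_t\ge\min G_{t-1}+\langle\hat y_t,P_t\rangle+(\Lambda_t-\Lambda_{t-1})I(P_t)+\gamma_t\varphi(q_t)-\zeta_t.$$
We sum over $t$ and use $\min G_T\le G_T(P)$. For every $P\in\mathcal P$, this gives
$$\sum_{t=1}^T\langle\hat y_t,P_t-P\rangle\le\sum_{t=1}^T\Big[\zeta_t+(\Lambda_t-\Lambda_{t-1})\big(I(P)-I(P_t)\big)+\gamma_t\big(\varphi(q)-\varphi(q_t)\big)\Big].\tag{6}$$

By (5),
$$\zeta_t=\max_{P'\in\mathcal P}\Big\{Y_t\Big(1-\frac{P'(X_t,A_t)}{P_t(X_t,A_t)}\Big)-\Lambda_t\mathrm{Br}_I(P',P_t)-\sqrt t\,\mathrm{Br}_\varphi(q',q_t)\Big\}.\tag{7}$$
Let $u=q'_{A_t}/q_{t,A_t}$. We have $(1-u)_+\le2|1-\sqrt u|$ and $\mathrm{Br}_\varphi(q',q_t)\ge\sqrt{q_{t,A_t}}\,(1-\sqrt u)^2$. Applying Lemma 2 and maximizing over $u$, we obtain
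$$\zeta_t\le\frac1{2\Lambda_tP_t(X_t,A_t)}+\frac1{\sqrt{t\,q_{t,A_t}}}.\tag{8}$$
Let $\mathbb E_t$ be the expectation given the past. The pair $(X_t,A_t)$ has conditional law $P_t$, so
$$\mathbb E_t\zeta_t\le\frac M{\Lambda_t}+\sum_a\sqrt{\frac{q_{t,a}}t}\le\frac M{\Lambda_t}+\sqrt{\frac Kt}.\tag{9}$$

We also have $\mathbb E_t\langle\hat y_t,P_t-P\rangle=L_t(\pi_t)-L_t(\pi)$ and $\varphi(q)-\varphi(q_t)\le2\sqrt K$. The terms $\sqrt{K/t}$ and $2\gamma_t\sqrt K$ sum to at most $4\sqrt{KT}$. Finally, for Algorithm 1 and a feasible $\pi$, equation (3) bounds the middle term of (6) by $(\Lambda_t-\Lambda_{t-1})h_t=M/\Lambda_t$. Taking expectations in (6) concludes the proof. ∎

**Proof of Theorem 1.** By (3), $\Lambda_t^2-\Lambda_{t-1}^2\ge\Lambda_t(\Lambda_t-\Lambda_{t-1})=M/h_t\ge M/R$. Hence
$$\Lambda_t\ge\sqrt{Mt/R},\qquad\sum_{t\le n}\frac M{\Lambda_t}\le2\sqrt{MRn}\quad\text{for all }n\ge0.\tag{10}$$
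Proposition 1 gives $\mathrm{Reg}(T)\le4\sqrt{KT}+4\sqrt{MRT}$, and $4\sqrt{MRT}=\sqrt{8RSKT}$. ∎

## B PROOFS OF FAST RATES

**Proof of Lemma 3.** Let $\xi=\lambda\sqrt{RT/M}$. If $\xi\le1$, then (10) bounds the sum by $2M\xi/\lambda\le(3M/\lambda)\log(1+\xi)$.

Suppose now that $\xi>1$. Put $\Lambda^-=M/(\lambda R)$ and $\Lambda^+=\lambda T=\xi^2\Lambda^-$. We split the rounds into three sets.

- If $\Lambda_t\le\Lambda^-$, then (10) gives $t\le M/(\lambda^2R)$. By (10) again, these rounds contribute at most $2M/\lambda$.
- The rounds with $\Lambda_t>\Lambda^+$ contribute at most $TM/\Lambda^+=M/\lambda$.
- For the other rounds, (3) and the AM-GM inequality give
$$\frac M{\Lambda_t}=\sqrt{Mh_t\,\frac{\Lambda_t-\Lambda_{t-1}}{\Lambda_t}}\le\frac\lambda4h_t+\frac M\lambda\cdot\frac{\Lambda_t-\Lambda_{t-1}}{\Lambda_t}.$$
These rounds are consecutive. The last fraction is at most $1$ for the first of them, and at most $\log(\Lambda_t/\Lambda_{t-1})$ for the rest. The fractions therefore sum to at most $1+2\log\xi$.

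The total is at most $\frac\lambda4\sum_th_t+\frac M\lambda(4+2\log\xi)$, and $4+2\log\xi\le6\log(1+\xi)$ for $\xi\ge1$. ∎

**Proof of Theorem 2.** By (1), $\lambda^\star\,\mathbb E\sum_th_t\le\mathrm{Reg}(T)$. Proposition 1 and Lemma 3 with $\lambda=\lambda^\star$ give
$$\mathrm{Reg}(T)\le4\sqrt{KT}+\frac12\mathrm{Reg}(T)+\frac{6SK}{\lambda^\star}\log\Big(1+\lambda^\star\sqrt{\frac{2RT}{SK}}\Big).$$
The argument of the logarithm is $1+\xi_1\xi_2$, where $\xi_1=\lambda^\star\sqrt{KT}/(12SK)$ and $\xi_2=12\sqrt{2RS}\le17\sqrt{RS}$. We use $\log(1+\xi_1\xi_2)\le\xi_1+\log(1+\xi_2)$ and rearrange. ∎

**Proof of Proposition 2.** Apply (6) and (9) with $\Lambda_t=\lambda t$. The middle term of (6) is $\lambda(I(P)-I(P_t))$, and we move it to the left. What remains is at most $4\sqrt{KT}+\sum_tM/(\lambda t)$ in expectation. ∎

## C PROOFS FOR CONTINUOUS CONTEXTS AND THE MARGIN CONDITION

**Proof of Proposition 3.** Averaging on bins preserves the marginal. The chain rule gives
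$$I(\pi^\star)=I(\bar\pi)+J,\qquad J=\mathbb E\,\mathrm{KL}(\pi^\star(X)\|\bar\pi(X)).$$
So $\bar\pi$ is feasible and $J\le R-I(\bar\pi)$. Let $\bar\mu$ be the average of $\mu$ on each bin, so that $|\mu-\bar\mu|\le\varepsilon$. Since $\bar\pi-\pi^\star$ has mean zero on each bin, the inequalities of Pinsker and Jensen give
$$g(\bar\pi)=\mathbb E\big\langle\mu(X,\cdot)-\bar\mu(X,\cdot),\ \bar\pi(X)-\pi^\star(X)\big\rangle\le\varepsilon\sqrt{2J}.$$
The first bound follows from $J\le R$. For the second, (1) gives $J\le g(\bar\pi)/\lambda^\star$, so $g(\bar\pi)^2\le2\varepsilon^2g(\bar\pi)/\lambda^\star$. ∎

**Proof of Theorem 3.** The number $S$ of bins satisfies $SK\le2^dT\varepsilon_T^2$, and $\varepsilon\le L_\beta\sqrt d\,\varepsilon_T$. From (4), (10) and Propositions 1 and 3,
$$\mathrm{Reg}(T)\le4\sqrt{KT}+3\sqrt{RSKT}+T\varepsilon\sqrt{2R},$$
which gives the first bound. For the second, (1) applied to the original problem still gives $\lambda^\star\,\mathbb E\sum_th_t\le\mathrm{Reg}(T)$. The proof of Theorem 2, with the extra term $Tg(\bar\pi)$ from (4), yields
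$$\mathrm{Reg}(T)\le9\sqrt{KT}+\frac{12SK}{\lambda^\star}\log(1+17\sqrt{RS})+\frac{4T\varepsilon^2}{\lambda^\star}.$$
We conclude with $S\le2^dT$. ∎

**Proof of Lemma 4.** Write $\lambda=\lambda^\star$. By (1), $I(\pi^\star)=R$ and $\pi^\star$ minimizes $L+\lambda I$ over all policies. Hence $(\pi^\star,q^\star)$ minimizes $L(\pi)+\lambda\,\mathbb E\,\mathrm{KL}(\pi(X)\|q')$ jointly in $(\pi,q')$.

For fixed $q'$, the minimum over $\pi$ is $-\lambda\,\mathbb E\log\sum_aq'_ae^{-\mu(X,a)/\lambda}$, and it is attained only at $\pi_a\propto q'_ae^{-\mu(\cdot,a)/\lambda}$. So $\pi^\star_a=q^\star_ae^{-\mu(\cdot,a)/\lambda}/Z$, and $q^\star$ maximizes $q'\mapsto\mathbb E\log\sum_aq'_ae^{-\mu(X,a)/\lambda}$ on the simplex.

The partial derivatives of this function at $q^\star$ are $e^{-\Delta_a/\lambda}$, and their $q^\star$-average is $1$. By first-order optimality they are all at most $1$, with equality when $q^\star_a>0$. This proves the first claims.

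By definition, $\mu(x,a)=\Delta_a-\lambda\log Z(x)-\lambda\log\rho^\star_a(x)$. Substituting in $L(\pi)$ gives
$$L(\pi)+\lambda I(\pi)=-\lambda\,\mathbb E\log Z(X)+\sum_aq_a\big(\Delta_a+\lambda\,\mathrm{KL}(\rho_a\|\rho^\star_a)\big).$$
At $\pi^\star$ this reads $D(R)+\lambda R=-\lambda\,\mathbb E\log Z(X)$. Subtracting the two identities concludes the proof. ∎

From now on, $\|\cdot\|$ is the $L^1(w)$ norm. Lemma 4 and the inequalities of Pinsker and Jensen show that every feasible $\pi$ satisfies
$$\sum_aq_a\|\rho_a-\rho^\star_a\|\le\sqrt{2g(\pi)/\lambda^\star}.\tag{11}$$

**Proof of Theorem 4.** In the finite case each context is its own bin, and $\bar\pi=\pi^\star$. By linear independence, there is $\kappa>0$ such that $\|\sum_{a\in\mathcal C}z_a\rho^\star_a\|\ge\kappa\sum_{a\in\mathcal C}|z_a|$ for all $z$. We write $C$ for constants that depend on the instance but not on $T$ or on the bins.

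*Step 1: nearly optimal policies.* Let $\pi$ be feasible, and put $g=g(\pi)\le1$. Lemma 4 gives $\sum_{j\notin\mathcal C}q_j\le Cg$. Since $\sum_aq_a\rho_a=1=\sum_{a\in\mathcal C}q^\star_a\rho^\star_a$, inequality (11) gives
$$\kappa\sum_{a\in\mathcal C}|q_a-q^\star_a|\le\sum_{a\in\mathcal C}q_a\|\rho_a-\rho^\star_a\|+\sum_{j\notin\mathcal C}q_j\le C\sqrt g.$$
It follows that
$$\sum_{j\notin\mathcal C}\sqrt{q_j}\le C\sqrt g,\qquad\varphi(q^\star)-\varphi(q)\le C\sqrt g.\tag{12}$$
It also follows that there is $g_0>0$ such that, if $g\le g_0$, then $q_a\ge q^\star_a/2$ and $\|\rho_a-\rho^\star_a\|\le\kappa/2$ for all $a\in\mathcal C$.

*Step 2: stability.* Let $g_t=g(\pi_t)$. We claim that
$$\mathbb E_t\zeta_t\le CM/\Lambda_t+C\sqrt{g_t/t}.\tag{13}$$
If $g_t>g_0$, this follows from (9). Suppose that $g_t\le g_0$, and write $q$ and $\rho$ for the marginal and posteriors of $\pi_t$. By (8) and (12), the event $A_t\notin\mathcal C$ contributes at most $M/\Lambda_t+C\sqrt{g_t/t}$.

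Now let $A_t=a\in\mathcal C$. For any $P'\in\mathcal P$, the identity $\sum_jq'_j\rho'_j=\sum_jq_j\rho_j$ can be written
$$\sum_{j\in\mathcal C}(q'_j-q_j)\rho_j=\sum_jq'_j(\rho_j-\rho'_j)-\sum_{j\notin\mathcal C}(q'_j-q_j)\rho_j.$$
By Step 1, the norm of the left side is at least $\frac\kappa2|q'_a-q_a|$. The norm of the right side is at most $\sqrt{2\mathrm{Br}_I(P',P_t)}+2\sum_{j\notin\mathcal C}|\sqrt{q'_j}-\sqrt{q_j}|$. Since $q_a\ge q^\star_a/2$,
$$\Big(1-\frac{q'_a}{q_a}\Big)_+\le C\sqrt{\mathrm{Br}_I(P',P_t)}+C\sum_{j\notin\mathcal C}\Big|\sqrt{q'_j}-\sqrt{q_j}\Big|.$$
In (7) we apply Lemma 2 with $\Lambda_t/2$. We then use the remaining terms $\frac{\Lambda_t}2\mathrm{Br}_I$ and $\sqrt t\,\mathrm{Br}_\varphi$ to complete the squares in the last display. This gives
$$\zeta_t\le\frac1{\Lambda_tP_t(X_t,a)}+\frac C{\Lambda_t}+C\sum_{j\notin\mathcal C}\sqrt{\frac{q_j}t}.$$
Taking expectations, and using (12) and $M\ge1$, proves (13).

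*Step 3: self-bounding.* We apply (6) to $\bar\pi$, whose marginal is $q^\star$. Using (3), (4), (12), (13) and $\gamma_t\le1/\sqrt t$, we get
$$\mathrm{Reg}(T)\le Tg(\bar\pi)+C\,\mathbb E\sum_t\frac M{\Lambda_t}+C\,\mathbb E\sum_t\sqrt{\frac{g_t}t}.$$
By (1) and Lemma 3 with $\lambda=\lambda^\star/C$, the second term is at most $\frac14\mathrm{Reg}(T)+C'M\log(eT)$, for another such constant $C'$. For the third term we use $C\sqrt{g_t/t}\le g_t/4+C^2/t$. Therefore
$$\mathrm{Reg}(T)\le2Tg(\bar\pi)+2(C'M+C^2)\log(eT).$$
In the finite case $g(\bar\pi)=0$. In the continuous case, both $M$ and $Tg(\bar\pi)$ are $O(T^{d/(2\beta+d)})$. ∎

## D PROOFS OF LOWER BOUNDS

We write the mean losses as $\mu=\frac12-\theta$ and call $\theta$ the gain. The best expected gain at rate $r$ is $V(r)=\frac12-D(r)$. By concavity,
$$\frac{V(r)-V(R)}{r-R}\le\lambda^\star\le\frac{V(R)-V(0)}R\qquad\text{for all }r>R.\tag{14}$$
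We always have $|\theta|\le1/4$. In this range, two Bernoulli laws whose means differ by at most $2\eta$ have KL divergence at most $22\eta^2$. We may condition on the internal randomness of the algorithm, so that $\pi_t$ is a function of the past observations.

We use two geometries.

- **Finite.** Let $s=1$ on $\lfloor S/2\rfloor$ contexts, let $s=-1$ on as many, and let $s=0$ on the remaining context if there is one. A *cell* is a context with $s=1$, and its *bump* is its indicator.
- **Continuous.** Let $s(x)$ be $4x_1-2$ clipped to $[-1,1]$. For $B$ a multiple of $8$, the cells are the $B^d/4$ grid cubes of side $1/B$ in $\{x_1\ge3/4\}$. The bump of a cell is the minimum of $1$ and $4B$ times the distance to the complement of the cell in $\mathbb R^d$.

In both cases $\mathbb E s(X)^2\ge1/2$, and there is a measure-preserving involution $\iota$ with $s\circ\iota=-s$. In the continuous case, $\iota$ is the reflection $x_1\mapsto1-x_1$.

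**Lemma 5.** *Let $\psi:\mathcal X\to[-b,b]$ be such that $\psi(X)$ has a symmetric law and $\mathbb E\psi(X)^2\ge\omega b^2$. Give arm $1$ the gain $-\psi$, and give every other arm the gain $\psi$. The optimal gain $V_\psi(r)$ depends only on the law of $\psi(X)$, and it is attained by a policy with marginal $(\frac12,\frac12,0,\dots,0)$. Moreover, $V_\psi(r)\le b\sqrt{2r}$ for all $r$, and $V_\psi(r)\ge b\sqrt{\omega r}$ for $r\le\omega$.*

**Proof.** Take an optimal policy. Merge arms $2,\dots,K$ into arm $2$, and replace $\pi(X)$ by $\mathbb E[\pi(X)\mid\psi(X)]$. Then average the result with the policy obtained by changing the sign of $\psi$ and swapping arms $1$ and $2$. Each step preserves the gain and does not increase $I$. This proves the first two claims.

Context-free policies have gain zero, so Pinsker's inequality gives the upper bound. For the lower bound, suppose that $b>0$. Take $\pi_2=1-\pi_1=(1+z\psi)/2$ with $z=\sqrt{r/\mathbb E\psi^2}\le1/b$. Its information is at most the $\chi^2$ divergence $z^2\,\mathbb E\psi^2=r$, and its gain is $z\,\mathbb E\psi^2\ge b\sqrt{\omega r}$. ∎

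In the first two families below, $\theta=\theta_0+\theta_1$, where $\theta_0$ is the gain of Lemma 5 with $\psi=\delta s$. We write $V_0=V_{\delta s}$. Every feasible policy gains at most $V_0(R)$ from $\theta_0$. Lemma 5 with $\omega=1/2$ gives
$$V_0(R)\le\delta\sqrt{2R},\qquad V_0(16R)-V_0(R)\ge\delta\sqrt{2R}\quad\text{if }R\le1/32.\tag{15}$$

### D.1 A Hidden Arm

Let $K\ge3$ and $T\ge K/\min(R,1)$, in either geometry. Take $\delta=1/8$ if $\lambda>0$, and $\delta=0$ otherwise. Put $\eta=\frac1{32}\sqrt{(K-1)/T}$. For $j\in\{2,\dots,K\}$, instance $j$ has $\theta_1=0$ on arm $1$, $\theta_1=\eta$ on arm $j$, and $\theta_1=-\eta$ on the other arms.

By Lemma 5, $V_0(r)+\eta/2\le V(r)\le V_0(r)+\eta$. Suppose that $\lambda>0$ and $R\le1/32$. Since $\eta\le\sqrt R/32$, (14) and (15) give
$$\lambda^\star\ge\frac{\sqrt{2R}/8-\eta/2}{15R}\ge\frac1{120\sqrt R}\ge\frac1{22}.$$
So $\lambda^\star\ge\lambda$ in the range of both theorems, provided that $c$ is small enough.

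We now argue as in Auer et al. (2002). Let $Q_j=\sum_tq_{t,j}$ and $W_j=2Q_j-\sum_{a\ge2}Q_a$, so that $|W_j|\le T$. On instance $j$, the regret is at least $\eta\,(T/2-\mathbb E_jW_j)$.

Let $\mathbb E_0$ refer to the instance with $\theta_1=-\eta$ on all arms $a\ge2$. Its KL divergence to instance $j$ is at most $22\eta^2\,\mathbb E_0Q_j$, so Pinsker's inequality gives
$$\mathbb E_jW_j\le\mathbb E_0W_j+2T\sqrt{11\eta^2\,\mathbb E_0Q_j}.$$
Since $K-1\ge2$, we have $\sum_jW_j\le0$. The average of $\mathbb E_jW_j$ over $j$ is thus at most $2T\sqrt{11\eta^2T/(K-1)}\le T/4$. Hence, on some instance,
$$\mathrm{Reg}(T)\ge\sqrt{(K-1)T}/128.\tag{16}$$

### D.2 Hidden Context-Arm Pairs

We work in the finite geometry under the assumptions of Theorem 5. Note that $\ell\ge\max(1,R)$. Put
$$k=K-2,\qquad\delta=12\lambda\sqrt R,\qquad m=\Big\lfloor\frac{RS}{128\ell}\Big\rfloor,\qquad\alpha=\frac mS.$$
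We will show that, on some instance with $\lambda^\star\ge\lambda$,
$$\mathrm{Reg}(T)\ge c'\min\Big\{\sqrt{\frac{RSKT}\ell},\ \frac{SK}{\lambda\ell}\Big\}\tag{17}$$
for a universal $c'>0$. If $m=0$, this follows from (16). So let $m\ge1$, in which case $R/(256\ell)\le\alpha\le R/(128\ell)\le1/128$. Set
$$\eta=\max\Big\{2^{-7}\sqrt{\frac{kS}{\alpha T}},\ 680\lambda\ell\Big\},\qquad n=\Big\lfloor\frac{kS}{2^{14}\alpha\eta^2}\Big\rfloor.$$
For $c$ small enough, the assumptions give $\delta,\eta\le1/8$. They also give $1\le n\le T$, where the first inequality uses $S\ge1/\alpha$.

Form $m$ disjoint groups of $\nu=\lfloor\lfloor S/2\rfloor/m\rfloor\ge1/(8\alpha)$ cells. In each group, independently, choose a *good pair* uniformly among the $\nu k$ pairs $(x,a)$ with $x$ in the group and $a\ge3$. Let $\theta_1=0$ on arms $1$ and $2$, $\theta_1=\eta$ on the good pairs, and $\theta_1=-\eta$ on all other pairs.

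*The optimal gain.* Clearly $V(r)\le V_0(r)+\alpha\eta$. For a lower bound, take a policy that attains $V_0(r)$ on arms $1$ and $2$, with marginal $q$. Modify it to play the good arm in each context that has one. The gain from $\theta_0$ does not decrease, because $s=1$ in these contexts. Using the reference $q'=(1-\alpha)q+\alpha\,\mathrm{Unif}\{3,\dots,K\}$, the new information is at most
$$r+\log\frac1{1-\alpha}+\alpha\log\frac k\alpha\le r+\alpha\Big(2+\log\frac{256K\ell}R\Big)\le r+r_0,$$
where $r_0=10\alpha\ell\le R$. Hence $V(r+r_0)\ge V_0(r)+\alpha\eta$.

This has two consequences. First, if $\lambda>0$, then (14) and (15) give
$$\lambda^\star\ge\frac{V(16R+r_0)-V(R)}{16R}\ge\frac{\delta\sqrt{2R}}{16R}\ge\lambda.$$
Second, concavity of $V_0$ and (15) give $V_0(R)-V_0(R-r_0)\le V_0(R)\,r_0/R\le17\lambda r_0\le\alpha\eta/4$. Therefore
$$V(R)\ge V_0(R)+\tfrac34\alpha\eta.\tag{18}$$

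*The gain of the algorithm.* Fix one group, and fix the good pairs of all the others. For a pair $j$ of this group, let $Q_j(t)=\sum_{i\le t}P_i(j)$, and let $Q(t)=\sum_jQ_j(t)$. Note that $Q_j(n)\le n/S$. Let $\tau$ be the largest $t\le n$ with $Q(t)\le2n/S$. The event $\{t\le\tau\}$ is determined before round $t$.

If $j$ is the good pair, the gain from $\theta_1$ in this group over $n$ rounds is $\eta\,(2Q_j(n)-Q(n))$. It is negative if $\tau<n$, and at most $\eta Q_j(n)$ otherwise. In both cases it is at most $\eta Q_j(\tau)$.

Let $\mathbb P_j$ be the law of the observations up to time $\tau$ when $j$ is good. Let $\mathbb P_0$ be their law when the group has no good pair. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le22\eta^2\,\mathbb E_0Q_j(\tau)$. The densities of the two laws satisfy $p_j\le2p_0+2(\sqrt{p_j}-\sqrt{p_0})^2$, and the integral of $(\sqrt{p_j}-\sqrt{p_0})^2$ is at most the KL divergence. Hence
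$$\mathbb E_jQ_j(\tau)\le2\Big(1+\frac{22\eta^2n}S\Big)\mathbb E_0Q_j(\tau).$$

We average over $j$, use $Q(\tau)\le2n/S$, and sum over the $m$ groups. Outside the groups $\theta_1\le0$. The expected gain from $\theta_1$ in the first $n$ rounds is therefore at most
$$\alpha\eta n\cdot\frac4{\nu k}\Big(1+\frac{22\eta^2n}S\Big)\le\alpha\eta n\Big(\frac{32\alpha}k+\frac{704\,\alpha\eta^2n}{kS}\Big)\le\frac{\alpha\eta n}2.$$
Every round has nonnegative regret. With (18), the average of $\mathrm{Reg}(T)$ over the instances is at least $\alpha\eta n/4\ge2^{-17}kS/\eta$. Substituting the value of $\eta$ proves (17).

### D.3 Dense Perturbations

Let $K\ge2$, in either geometry. Group the cells into $m$ disjoint pairs, with $m=\lfloor S/4\rfloor$ in the finite case and $m=B^d/8$ in the continuous case. Let $e_j$ be the difference of the two bumps of pair $j$, and let $f_j=e_j+e_j\circ\iota$.

The functions $f_j$ have disjoint supports, each of probability at most $1/m$. They satisfy $|f_j|\le1$, $\mathbb E[sf_j]=0$ and $\sum_j\mathbb Ef_j^2\ge2\omega$, where $\omega=1/4$ in the finite case and $\omega=2^{-d-2}$ in the continuous case.

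Assume that $R\le\omega^2/8$ and that $\delta=6\lambda\sqrt R/\omega$ is at most $1/8$. Let $0<\eta\le\frac18\min\{1,\sqrt{m/T}\}$. For $\sigma\in\{-1,1\}^m$, consider the instance of Lemma 5 with
$$\psi_\sigma=\delta s+\eta\sum_j\sigma_jf_j,\qquad b=\delta+\eta.$$
We have $\mathbb E\psi_\sigma^2\ge2\omega(\delta^2+\eta^2)\ge\omega b^2$. The law of $\psi_\sigma(X)$ is symmetric and does not depend on $\sigma$, so $\lambda^\star$ does not depend on $\sigma$ either. Lemma 5 and (14), with $r=8R/\omega$, give
$$\frac{\omega b}{6\sqrt R}\le\lambda^\star\le b\sqrt{\frac2R}.\tag{19}$$
In particular, $\lambda^\star>0$, $\lambda^\star\ge\lambda$ and $|\psi_\sigma|/\lambda^\star\le3$.

Let $H_\sigma=\tanh(\psi_\sigma/\lambda^\star)$. We apply Lemma 4 with $q^\star=(\frac12,\frac12,0,\dots,0)$. It gives $\rho^\star_1=1-H_\sigma$, and $\rho^\star_a=1+H_\sigma$ for $a\ge2$. From the marginal and posteriors of $\pi_t$ we build the estimator
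$$\hat H_t=\sum_{a\ge2}q_{t,a}(\rho_{t,a}-1)-q_{t,1}(\rho_{t,1}-1).$$
The triangle inequality and (11) give $g(\pi_t)\ge\frac{\lambda^\star}2\|\hat H_t-H_\sigma\|^2$.

We finish with Assouad's argument (Tsybakov, 2009). On the support of $f_j$, the function $H_\sigma$ depends only on $\sigma_j$. Its two versions there are at $L^1$ distance at least $2\tanh'(3)\,\eta\,\mathbb Ef_j^2/\lambda^\star$.

Flipping $\sigma_j$ changes the law of all the observations by at most $22\eta^2T/m\le1/2$ in KL divergence, hence by at most $1/2$ in total variation. On average over $\sigma$, the expected error of $\hat H_t$ on this support is therefore at least a quarter of that distance. Summing over $j$, the average of $\mathbb E_\sigma\|\hat H_t-H_\sigma\|$ is at least $\tanh'(3)\,\omega\eta/\lambda^\star$.

By Jensen's inequality and (19), some $\sigma$ satisfies
$$\mathrm{Reg}(T)\ge c_\omega\frac{T\eta^2\sqrt R}{\delta+\eta}\ge c'_\omega\min\Big\{\sqrt R\,T\eta,\ \frac{T\eta^2}\lambda\Big\},\tag{20}$$
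where $c_\omega$ and $c'_\omega$ are positive and depend only on $\omega$.

### D.4 Proofs of the Theorems

**Proof of Theorem 5.** If $R\le1/128$, apply (20) in the finite geometry with $\eta=\frac18\sqrt{m/T}$. This gives a lower bound of order $\min\{\sqrt{RST},S/\lambda\}$. The largest of this bound, (16) and (17) is at least a constant times the claimed sum.

If $R>1/128$, then $\lambda=0$ and $K/\ell$ is bounded below by a universal constant. In this case (16) and (17) suffice. ∎

**Proof of Theorem 6.** Take $B=8\lceil T^{1/(2\beta+d)}\rceil$ and $\eta=B^{-\beta}/32$. Then $\eta\le\frac18\min\{1,\sqrt{m/T}\}$, as required in Section D.3.

Since $\delta\le1/8$, the function $\delta s$ is $\beta$-Hölder with constant $1/2$. The function $\sum_j\sigma_jf_j$ is $4B$-Lipschitz and bounded by $1$, so $\eta\sum_j\sigma_jf_j$ is $\beta$-Hölder with constant $4\eta B^\beta=1/8$. Hence the instances of Sections D.1 and D.3 satisfy Assumption 1 with $L_\beta=1$.

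Inequality (20) gives the second term of the theorem, and (16) gives the first when $K\ge3$. ∎
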